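# A 3/2 Lower Bound for a Capacitated Network Design Problem, and the Price of Non-Bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated network design problem of Hassin, Ravi and Salman, each source sends its demand to a common sink along one path, and edge capacity is bought in multiples of a cable capacity $U$. They obtained approximation ratio 3 when all non-sink nodes are sources. We prove that, with demands written in binary, no constant ratio below $3/2$ is possible unless P = NP. This holds even on a ring whose non-sink nodes are all sources, with demands at most any fixed fraction of $U$. On rings the ratio $3/2$ can be attained. We also determine the worst-case factor by which the single-path requirement raises the optimal cost in general graphs. When demands are at most $\delta U$, it is exactly $3/2$ for every $0<\delta\le 1/3$, exactly $5/3$ for $\delta=1/2$, and exactly 2 for $\delta\ge 1$. The upper bounds are achieved by rounding any given splittable solution in polynomial time.

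**Key Words.** Network design, Hardness of approximation, Unsplittable flow, Nowhere-zero flow.

## 1. Introduction

A local access network carries traffic from many users to one gateway over cables of a standard size. Operators often require that the traffic of a user follow a single route. This is called the non-bifurcation requirement. One might expect it to matter little when each user fills only a small part of a cable. We show that it can raise the cost by one half however small the users are, and that it limits approximation algorithms by the same factor.

An instance of the capacitated network design problem (CND) consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e>0$, a sink $t$, a positive integer $U$, and an integer demand $d_v\ge 0$ for each node $v\neq t$. Nodes of positive demand are *sources*, and $d_{\max}$ is the largest demand. Numbers are written in binary. A *routing* chooses one simple path from each source to $t$. The *load* $\ell_e$ is the total demand that uses $e$ in either direction, and the cost of the routing is $\sum_e c_e\lceil \ell_e/U\rceil$. Thus the cables on an edge pool their capacity. We denote the minimum cost by $\mathrm{OPT}$.

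A *splittable solution* is a vector $y\in\mathbb Z_{\ge0}^E$ such that the capacities $Uy_e$ suffice when each demand may be divided among several paths. Its cost is $c(y)=\sum_e c_ey_e$, and the minimum such cost is $\mathrm{OPT}_s$. We define the *price of non-bifurcation* as
$$\Pi(\delta)=\sup\{\mathrm{OPT}/\mathrm{OPT}_s:\ 0<d_{\max}\le\delta U\}.$$

Hassin, Ravi and Salman [HRS] gave a $(\rho+2)$-approximation for CND, where $\rho$ is an approximation ratio for the Steiner tree problem. For unit or splittable demands their ratio is $\rho+1$. When all non-sink nodes are sources, the two ratios become 3 and 2. The value of $\rho$ has since been lowered to $\ln4+\varepsilon$ [BGRS], and below 1.29 in a recent preprint [ST].

Much less is known in the other direction. The only inapproximability bound for CND that we know of is the one inherited from the Steiner tree problem, for which the published NP-hardness factor is $96/95$ [CC]. That bound does not apply when all non-sink nodes are sources. As for the price of non-bifurcation, a factor of 2 is known to suffice, even with several cable types (see [GR]).

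In this paper we prove that CND is NP-hard to approximate within $3/2-\varepsilon$, for every fixed $\varepsilon>0$. This holds on rings with unit costs in which all non-sink nodes are sources and $d_{\max}\le\delta U$, for any fixed $\delta>0$. A simple algorithm attains $3/2$ on all rings, so this is their exact approximation threshold. The reduction uses exponentially large numbers and gives no bound for unit demands.

We then show that, in every graph, $3/2$ is the most that non-bifurcation can cost when demands are at most $U/3$. More fully, we prove the following values.

| Bound on demands | $0<\delta\le 1/3$ | $\delta=1/2$ | $\delta\ge1$ |
|---|---|---|---|
| $\Pi(\delta)$ | $3/2$ | $5/3$ | $2$ |

The upper bounds $3/2$ and $5/3$ use the rounding theorem of Dinitz, Garg and Goemans [DGG]. Applied directly, that theorem allows every cable to overflow, and so gives only the factor 2. We first add or subtract a circulation that is nonzero on the nearly full cables. For each cable on which it is nonzero, one of the two signs leaves room for the rounding error.

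A related model requires each demand to fit within an individual cable on every edge. Morsy and Nagamochi [MN] gave a $(\rho+15/8)$-approximation for it. That model contains bin packing, and Nematollahi and Vaz [NV] showed that its facility location version is hard to approximate below $3/2$ on stars. This does not carry over to CND, which is trivial on trees. Likewise, Partition is a standard source of hardness for unsplittable flow with fixed capacities (see [K]), but in CND one can avoid partitioning by laying both cables on the same route. Our reduction removes this option by placing many tiny sources along both routes.

We borrow several other ideas. Foos, Held and Spitzley [FHS] use terminals of zero weight to force the purchase of paths in a gap example for cost-distance trees. Cornuéjols, Liu and Ravi [CLR] pack dijoins by comparing a given orientation with a nowhere-zero flow, which is close in spirit to our choice of signs. The greedy step in Lemma 3.2 is standard in the theory of group connectivity [JLPT].

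Section 2 treats rings. Section 3 gives the rounding algorithm, and Section 4 gives the matching examples. We end with hardness in the Euclidean plane and with the limit of the lower bounds used in [HRS].

## 2. Rings

We place a group of large sources opposite the sink and join it to the sink by two long paths of unit sources. The unit sources force us to buy almost all of both paths. One cable on each path is enough only if the large demands can be divided evenly.

We reduce from the NP-complete problem Partition [GJ]: given positive integers $a_1,\dots,a_n$ with sum $2B$, decide whether some subset has sum $B$. Fix $\delta>0$. To make the numbers small relative to their total, let
$$N=\max\{n,\lceil 2/\delta\rceil\},\qquad M=2B+1,\qquad W=NM+B.$$
Put $a_i=0$ for $n<i\le 2N$, and $b_i=M+a_i$ for $1\le i\le 2N$. The $b_i$ sum to $2W$.

**Lemma 2.1.** *Some subset of the $b_i$ has sum $W$ if and only if the Partition instance is solvable.*

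**Proof.** If $\sum_{i\in I}b_i=W$, then $(|I|-N)M=B-\sum_{i\in I}a_i$. The right side has absolute value at most $B<M$, so both sides are zero. Conversely, a solution of Partition has at most $n\le N$ elements. There are $2N-n\ge N$ indices with $a_i=0$, so we can extend it to exactly $N$ indices. The corresponding $b_i$ sum to $W$. ∎

For a positive integer $m$, form the ring
$$t,\ u_1,\dots,u_m,\ v_1,\dots,v_{2N},\ w_m,\dots,w_1,\ t$$
with unit edge costs. Set
$$d_{u_j}=d_{w_j}=1,\qquad d_{v_i}=(m+1)b_i,\qquad U=(m+1)W+m. \tag{1}$$
Since $b_i<2M$ and $W\ge NM$, we have $d_{\max}/U\le 2/N\le\delta$. The *left side* consists of the $m+1$ edges from $t$ to $v_1$ through the $u_j$. The *right side* consists of the $m+1$ edges from $v_{2N}$ to $t$ through the $w_j$.

Let $y^0$ install one cable on each edge of the two sides, and two cables on each of the other $2N-1$ edges. Its cost is $2m+4N$.

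**Lemma 2.2.** *If the Partition instance is solvable, then $y^0$ supports a routing. Otherwise, every routing costs more than $3m$.*

**Proof.** Suppose that $\sum_{i\in I}b_i=W$. Send the $u_j$ and the $v_i$ with $i\in I$ to the left, and send all other sources to the right. The load on an edge of either side is at most $(m+1)W+m=U$. The load on any other edge is at most the total demand, which is $2U$.

Now suppose that no such $I$ exists, and consider any routing. The path of each $v_i$ contains one entire side. By Lemma 2.1, one side carries at least $(m+1)(W+1)=U+1$ on each of its edges, so these $m+1$ edges need a second cable. Moreover, at most one of the $2m+2N+1$ edges is unused, because two unused edges would separate a source from $t$. The cost is therefore at least $(2m+2N)+(m+1)>3m$. ∎

**Theorem 2.3.** *For all fixed $\varepsilon,\delta>0$, it is NP-hard to approximate CND within $3/2-\varepsilon$. This holds on rings with unit costs in which every non-sink node is a source and $d_{\max}\le\delta U$.*

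**Proof.** Take $m=\lceil 3N/\varepsilon\rceil$. The instance has polynomial size, and $(3/2-\varepsilon)(2m+4N)\le 3m$. By Lemma 2.2, a $(3/2-\varepsilon)$-approximate routing costs at most $3m$ exactly when the Partition instance is solvable. ∎

Deleting one edge of a ring leaves a tree, on which the routing is unique. Trying every edge gives a matching upper bound.

**Theorem 2.4.** *On any ring, with arbitrary costs and demands, the cheapest routing obtained by deleting one edge costs at most $\frac32\mathrm{OPT}_s\le\frac32\mathrm{OPT}$.*

**Proof.** Write the ring as $t=z_0,z_1,\dots,z_r,z_{r+1}=t$. Let $c_i$ be the cost of $e_i=z_iz_{i+1}$, and let $D_i=d_{z_1}+\dots+d_{z_i}$, with $D_0=0$. If an amount $x\in[0,D_r]$ reaches $t$ through $e_0$, then the net flow on $e_i$ has magnitude $|x-D_i|$. Define
$$F(x)=\sum_{i=0}^r c_i\left\lceil |x-D_i|/U\right\rceil .$$
The routing obtained by deleting $e_j$ costs $F(D_j)$. An optimal splittable solution gives an $x$ with $F(x)\le\mathrm{OPT}_s$.

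If $x=D_j$ for some $j$, we are done. Otherwise $D_j<x<D_{j+1}$ for some $j$. Let $L=\sum_{i\le j}c_i$ and $R=\sum_{i>j}c_i$. Every edge has nonzero flow, so $F(x)\ge L+R$. By symmetry we may assume $R\le L$. Moving $x$ to $D_j$ lowers the flow by $\Delta=x-D_j$ on the edges with $i\le j$, and raises it by $\Delta$ on the others. Hence
$$F(D_j)\le F(x)-\lfloor\Delta/U\rfloor L+\lceil\Delta/U\rceil R\le F(x)+R\le\tfrac32F(x).\qquad∎$$

## 3. Bounded Demands

In this section $G$ is arbitrary, $k\in\{2,3\}$, and $1\le d_{\max}\le U/k$. We are given a splittable solution $y$ and wish to turn it into a routing. We use the following theorem, stated here with its arcs reversed.

**Theorem (Dinitz, Garg and Goemans [DGG]).** *Let $g$ be a nonnegative flow in a directed graph that sends $d_v$ from each node $v\ne t$ to $t$. In polynomial time one can find a single directed path from each source to $t$ so that the load on each arc $a$ is at most $g_a+d_{\max}$.*

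We work with individual cables. An acyclic flow puts at most $\sum_vd_v\le |V|U$ on any edge, so we may assume that $y_e\le|V|$. Let $H$ be the multigraph on $V$ that has $y_e$ copies of each edge $e$, each of cost $c_e$. A routing in $H$ gives a routing in $G$ of no greater cost.

Fix an orientation of $H$. For a vector $f$ on the edges, let $\partial f(v)$ be its sum over the edges leaving $v$ minus its sum over the edges entering $v$. A *$d$-flow* is a real vector with $\partial f(v)=d_v$ for all $v\ne t$, where a negative entry means flow against the orientation. A *circulation* satisfies $\partial f=0$ at every node, and may take values in any abelian group.

To *round* a $d$-flow $g$, we direct each edge along its flow (arbitrarily if the flow is zero) and apply the theorem above. Each edge is then used in only one direction, so the resulting routing satisfies
$$\ell_e\le |g_e|+U/k. \tag{2}$$

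Put $\theta=(1-1/k)U+1/2$. Since $U\ge k$, we have $U/2<\theta<U$. Loads are integers, so by (2) an edge with $|g_e|\le\theta$ has load at most $U$ after rounding.

The algorithm first balances the flow, so that the edges carrying more than $\theta$ have an acyclic structure. It uses this structure to build a circulation with values in a small group. It then converts this into integer circulations and shifts the flow in both directions along each of them.

**Algorithm SHIFT**

*Balancing step:* Find a $d$-flow $f$ with $|f_e|\le U$ for all $e$ that minimizes $\sum_e\max\{|f_e|-\theta,0\}$.

*Main step:*

1. Let $\Gamma=\mathbb Z_3$ if $k=3$, and $\Gamma=\mathbb Z_2\times\mathbb Z_2$ if $k=2$. Construct the $\Gamma$-circulation $\psi$ of Lemma 3.2.
2. If $k=3$, take the single $\mathbb Z_3$-circulation $\psi$. If $k=2$, write $\psi=(\psi_1,\psi_2)$ and take the three $\mathbb Z_2$-circulations $\psi_1$, $\psi_2$ and $\psi_1+\psi_2$.
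3. Convert each circulation taken into an integer circulation $\varphi$ by Lemma 3.3.
4. For each $\varphi$, round the two $d$-flows $f+(U/k)\varphi$ and $f-(U/k)\varphi$.

*Final step:* Return the cheapest routing found.

**Lemma 3.1.** *In polynomial time one can carry out the balancing step and find numbers $\pi(v)$, $v\in V$, with the following property for every edge $e=uv$ of $H$. If $\pi(u)=\pi(v)$, then $|f_e|\le\theta$. If $\pi(u)>\pi(v)$, then $e$ carries at least $\theta$ from $u$ to $v$.*

**Proof.** The balancing step is a linear program. It is feasible because $y$ is a splittable solution. Let $\pi$ be optimal dual multipliers for the equations $\partial f(v)=d_v$, and put $\pi(t)=0$. By duality, the signed flow from $u$ to $v$ on $e$ minimizes
$$\max\{|x|-\theta,0\}-(\pi(u)-\pi(v))\,x$$
over $x\in[-U,U]$. If $\pi(u)=\pi(v)$, the minimizers are the points of $[-\theta,\theta]$. If $\pi(u)>\pi(v)$, the function is strictly decreasing on $[-U,\theta]$, so every minimizer is at least $\theta$. ∎

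Call an edge *flat* if its ends have the same value of $\pi$, and *steep* otherwise. We reorient each steep edge toward its lower end, so that $\theta\le f_e\le U$ on it. A *block* is a connected component of the graph formed by $V$ and the flat edges. Every edge with exactly one end in a block is steep, and every steep edge joins two different blocks.

Suppose that a block $X$ does not contain $t$ and has $p$ entering and $q$ leaving edges. Flow conservation gives $0\le\sum_{v\in X}d_v\le qU-p\theta$. Since $\theta>U/2$,
$$q=0\ \Rightarrow\ p=0,\qquad\qquad q=1\ \Rightarrow\ p\le1. \tag{3}$$

Call an edge $e$ *forced* if there is a set $Y\subseteq V\setminus\{t\}$ such that $e$ is the only edge of $H$ with exactly one end in $Y$. In any routing in $H$, this edge is used by exactly the sources in $Y$. Its load is therefore $\sum_{v\in Y}d_v=|f_e|\le U$.

**Lemma 3.2.** *Let $\Gamma$ be a fixed abelian group with at least three elements. In polynomial time one can find a $\Gamma$-circulation $\psi$ on $H$ that is nonzero on every steep edge that is not forced.*

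**Proof.** Give arbitrary nonzero values to the edges leaving the block of $t$, if there are any. Process the other blocks in nonincreasing order of $\pi$. When a block $X$ is reached, its entering edges already have values. Let $\sigma$ be their sum. We give values with sum $\sigma$ to the $q$ leaving edges, as follows.

- If $q=0$, there are no entering edges by (3), and nothing needs to be done.
- If $q=1$, give the leaving edge the value $\sigma$.
- If $q\ge2$, give arbitrary nonzero values to $q-2$ of the edges. Let $\sigma'$ be the sum still required, and choose $\gamma\in\Gamma\setminus\{0,\sigma'\}$. Give the last two edges the nonzero values $\gamma$ and $\sigma'-\gamma$.

We show by induction along this order that a steep edge $e$ of value zero is forced. Such an edge is the only one leaving some block $X$ that does not contain $t$. If no edge enters $X$, take $Y=X$. Otherwise, by (3), exactly one edge $e'$ enters $X$, and its value is zero. By induction, $\{e'\}$ is the cut of a set $Y'$ not containing $t$. The symmetric difference $Y=X\triangle Y'$ does not contain $t$, and its cut is $\{e,e'\}\triangle\{e'\}=\{e\}$.

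It remains to give values to the flat edges. Every block other than that of $t$ has net outflow zero. The net outflows of all blocks sum to zero, so the block of $t$ has net outflow zero too. In each block choose a rooted spanning tree of flat edges, and give the other flat edges the value zero. Working up from the leaves, choose the value of each tree edge to obtain conservation at its end farther from the root. Conservation at the root follows because the block has net outflow zero. ∎

The next lemma is due to Tutte [T]. We include a proof to show that it is algorithmic.

**Lemma 3.3.** *Given a $\mathbb Z_k$-circulation, one can find in polynomial time an integer circulation $\varphi$ with the same support and with $|\varphi_e|\le k-1$ for all $e$.*

**Proof.** Represent the given values by integers $r_e\in\{0,\dots,k-1\}$. The vector $\partial r/k$ is integral. Consider the flow constraints
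$$\partial z=\partial r/k,\qquad 0\le z_e\le\min\{r_e,1\}.$$
They are satisfied by $z=r/k$, so a flow computation gives an integral solution $z$. Then $\varphi=r-kz$ is a circulation. Its value is zero if $r_e=0$, and is $r_e$ or $r_e-k$ otherwise. ∎

**Lemma 3.4.** *Consider the two routings obtained from one circulation $\varphi$ in step 4. Each edge $e$ of $H$ needs at most two cables in each of them. If $e$ is flat, or $e$ is forced, or $\varphi_e\ne0$, then $e$ needs at most one cable in at least one of them.*

**Proof.** By (2), the load on $e$ in either routing is at most $U+(k-1)U/k+U/k=2U$.

Suppose that $\varphi_e\neq0$. One of the two shifted flows has magnitude $\bigl|\,|f_e|-(U/k)|\varphi_e|\,\bigr|$ on $e$. We have
$$0\le|f_e|\le U\qquad\text{and}\qquad U/k\le (U/k)|\varphi_e|\le U-U/k.$$
This magnitude is therefore at most $U-U/k$, and by (2) the corresponding load is at most $U$.

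If $\varphi_e=0$ and $e$ is flat, both loads are integers that do not exceed $\theta+U/k=U+1/2$. Hence both are at most $U$. Finally, a forced edge has load at most $U$ in every routing. ∎

**Theorem 3.5.** *Given a splittable solution $y$ on any graph, one can find in polynomial time a routing of cost at most*

(a) $\frac32c(y)$ *if* $d_{\max}\le U/3$;

(b) $\frac53c(y)$ *if* $d_{\max}\le U/2$;

(c) $2c(y)$ *for arbitrary demands.*

**Proof.** (a) Run Algorithm SHIFT with $k=3$. By Lemmas 3.2 and 3.3, every edge is flat, is forced, or has $\varphi_e\ne0$. By Lemma 3.4 it needs at most three cables in the two routings together. The cheaper routing therefore costs at most $\frac32c(y)$.

(b) Run the algorithm with $k=2$, which produces three pairs of routings. A flat or forced edge needs at most nine cables over all six routings. Any other edge has $\psi_e\ne0$, so exactly two of $\psi_1$, $\psi_2$ and $\psi_1+\psi_2$ are nonzero on it. It needs at most $3+3+4=10$ cables over the six routings. The cheapest routing therefore costs at most $\frac{10}{6}c(y)$.

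(c) This is the known bound, and we recall the argument. Route along a shortest path tree $T$ rooted at $t$ in the subgraph of edges with $y_e\ge1$. Let $\lambda_v$ be the distance from a source $v$ to $t$ in this subgraph. The splittable flow uses only this subgraph, so $\sum_vd_v\lambda_v\le Uc(y)$. The routing costs at most
$$\sum_{e\in T}c_e(1+\ell_e/U)\le c(y)+\sum_vd_v\lambda_v/U\le2c(y).\qquad∎$$

Together with Section 2, this settles how well one can route small demands when a sufficient installation is supplied in advance.

**Corollary 3.6.** *Fix $0<\delta\le1/3$. Suppose that the input is an instance with $d_{\max}\le\delta U$, together with an installation $y$ that is promised to support some routing. A routing of cost at most $\frac32c(y)$ can be found in polynomial time. Unless P = NP, the factor $3/2$ cannot be replaced by a smaller constant.*

**Proof.** The first claim follows from Theorem 3.5(a). For the second, supply $y^0$ with the instance of Theorem 2.3. Run the supposed algorithm up to its polynomial time bound. By Lemma 2.2, it returns a routing of cost at most $3m$ exactly when the Partition instance is solvable. ∎

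## 4. Tight Examples

We now show that all three factors in Theorem 3.5 are best possible, regardless of running time. The examples share one construction.

A *skeleton* is a connected multigraph $K$ with a sink $t$ and with a number of *packets* placed at its other nodes. We call its edges *links*. Given one simple path from each packet to $t$, let $g_a$ be the number of packets that use link $a$. For a positive integer $k$, define
$$\mu_k(K)=\min\sum_{a\in E(K)}\bigl(\lfloor g_a/k\rfloor+1\bigr),$$
where the minimum is over all choices of paths.

**Lemma 4.1.** *Suppose that the packets can be sent fractionally to $t$ with strictly less than $k$ on every link. Then $\Pi(1/k)\ge\mu_k(K)/|E(K)|$.*

**Proof.** Replace each link by a path of $m\ge2$ edges, and give demand 1 to every non-sink node of the resulting graph. For each packet, attach a new leaf of demand $U/k$ to the node where the packet lies. All edges have cost 1, and $U$ is a large multiple of $k$. Then $d_{\max}=U/k$.

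The fractional flow of the packets leaves a fixed positive fraction of a cable free on every link. The number of unit sources does not depend on $U$, so for large $U$ they all fit in this free capacity. One cable on each edge is then a splittable solution. If there are $P$ packets, this gives $\mathrm{OPT}_s\le m|E(K)|+P$.

Now consider a routing. The path of a packet contains either all or none of the edges of a link. In each link, all but at most one of the edges carry some unit source, since otherwise an interior node of the link could not reach $t$. If $g_a$ packets use link $a$, each of these edges has load greater than $g_aU/k$. It therefore needs at least $\lfloor g_a/k\rfloor+1$ cables. Hence $\mathrm{OPT}\ge(m-1)\mu_k(K)$, and the lemma follows as $m\to\infty$. ∎

**Theorem 4.2.** *We have $\Pi(\delta)=3/2$ for $0<\delta\le1/3$, $\Pi(1/2)=5/3$, and $\Pi(\delta)=2$ for $\delta\ge1$. The lower bounds are approached on planar graphs with unit costs in which every non-sink node is a source.*

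**Proof.** The upper bounds follow from Theorem 3.5. Since $\Pi$ is nondecreasing, it suffices to apply Lemma 4.1 to three planar skeletons.

*Small demands.* Choose $k\ge1/\delta$. Join a node $s$ to $t$ by two links, and place $2k-1$ packets at $s$. Fractionally, each link can carry $k-\frac12$. With whole packets, one link carries at least $k$, so $\mu_k\ge3$. Hence $\Pi(\delta)\ge3/2$.

*Demands up to $U$.* Let $k=1$. Join $s$ to $t$ by $n+1$ links, and place $n$ packets at $s$. Fractionally, each link can carry $n/(n+1)$. We have $\mu_1=2n+1$, so $\Pi(1)\ge(2n+1)/(n+1)$ for every $n$.

*Demands up to $U/2$.* Let $k=2$, and take nodes $s,v_1,\dots,v_n,t$. Join each $v_i$ to $s$ by one link and to $t$ by two links. Place $2n-1$ packets at $s$ and two packets at each $v_i$. Dividing the flow evenly puts $2-\frac1n$ on each link $sv_i$ and $2-\frac1{2n}$ on each link $v_it$. Thus the hypothesis of Lemma 4.1 holds.

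Consider any choice of paths. Let $x_i$ be the net number of packets moving from $s$ to $v_i$, which may be negative. Then $\sum_ix_i=2n-1$. Let $g$ be the number of packets using $sv_i$, and let $g'$ and $g''$ be the numbers using the two links $v_it$. We have
$$g\ge x_i,\qquad g\equiv x_i \pmod 2,\qquad g'+g''=x_i+2.$$
So $g+g'+g''$ is even and is at least $2x_i+2$. In particular, at least one of the three numbers is even.

The quantity $\lfloor z/2\rfloor+1$ equals $(z+1)/2$ for odd $z$ and $(z+2)/2$ for even $z$. The three links at $v_i$ therefore contribute at least
$$(g+g'+g''+4)/2\ \ge\ x_i+3.$$
Summing over $i$ gives $\mu_2\ge5n-1$. There are $3n$ links, so $\Pi(1/2)\ge(5n-1)/(3n)$ for every $n$. ∎

## 5. Extensions

The hardness result also holds for points in the plane, where a cable may be laid between any two nodes.

**Theorem 5.1.** *For all fixed $\varepsilon,\delta>0$, it is NP-hard to approximate CND within $3/2-\varepsilon$ on complete graphs of points in the plane with Euclidean costs. This holds even if every non-sink node is a source and $d_{\max}\le\delta U$.*

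**Proof.** Let $h=\max\{N,\lfloor 6/\varepsilon\rfloor+1\}$ and $m=h^2$, and use the demands and capacity in (1). Place the nodes at
$$t=(0,0),\qquad u_j=(j,0),\qquad w_j=(j,h),\qquad v_i=(m+i,0).$$
If the Partition instance is solvable, gather the large demands at $v_1$ using two cables along the axis. Send half of their total through the $u_j$ and half through the $w_j$, collecting the unit demands on the way. This costs at most $2m+2h+4N$.

Otherwise, consider any routing, and let $C$ be its cost. For $0\le i\le m$, say that an edge *crosses strip $i$* if one end has first coordinate at most $i$ and the other has first coordinate at least $i+1$. Every large demand crosses every strip, so at least two cables cross each strip. Call a strip *thin* if exactly two do.

The two cables of a thin strip lie on the same edge. If they did not, we could assign each large demand to one of the two edges that it uses. The $b_i$ assigned to either edge would sum to at most $W$, and hence to exactly $W$, contrary to Lemma 2.1.

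Let $\tau$ be the number of thin strips. An edge is at least as long as the number of strips it crosses, so $C\ge3(m+1)-\tau$.

Take consecutive thin strips $i<i'$, and let $Z$ be the set of nodes with first coordinate in $(i,i']$. The path of a node in $Z$ cannot cross strip $i'$, since it would have to return by the same edge. It therefore stays in $Z$ until it takes the only used edge across strip $i$. So the used edges inside $Z$ connect all of $Z$, and one of them joins the two rows. That edge costs at least $h$. The sets $Z$ are disjoint, so $C\ge h(\tau-1)$.

If $C\le3m$, then $\tau\le3h+1$. In every case, therefore, $C\ge3m-3h$. Our choice of $h$ gives $(3/2-\varepsilon)(2m+2h+4N)<3m-3h$, which separates the two cases. ∎

The analysis in [HRS] compares a solution with two lower bounds. One is the cost $L_1$ of a minimum Steiner tree on the sources and the sink. The other is $L_2=\sum_vd_v\operatorname{dist}(v,t)/U$. A star with subdivided edges, similar to the example in [FHS], shows that these two bounds alone cannot prove any ratio below 3 when demands may exceed $U$.

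**Theorem 5.2.** *For every $\varepsilon>0$ there is an instance with $d_{\max}=U+1$, in which every non-sink node is a source, such that $\mathrm{OPT}\ge(3-\varepsilon)\max\{L_1,L_2\}$.*

**Proof.** Join each of the nodes $v_1,\dots,v_n$ to $t$ by an edge of cost $m$. Join it also to a center $s$ by a *spoke*, which is a path of $m$ edges of cost 1. Let $U=3nm$. Each $v_i$ has the large demand $U+1$, and every other non-sink node has demand 1. Then $L_1\le(n+1)m$. There are at most $nm$ unit sources, each within distance $2m$ of $t$, so
$$L_2\le nm+(nm+2nm^2)/U\le(n+1)m.$$

An edge that carries $g\ge1$ large demands needs at least $g+1$ cables. Suppose that a routing sends large demands over exactly $q$ of the edges at $t$. These edges cost at least $(n+q)m$. At least $n-q$ of the nodes $v_i$ send their demand along their own spoke, which then costs at least $2m$. Every spoke costs at least $m-1$, because of its unit sources. The total is at least
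$$(n+q)m+2m(n-q)+(m-1)q\ \ge\ 3nm-n.$$
Taking $n$ and $m$ large completes the proof. ∎

Three questions remain open. We do not know whether CND on general graphs is hard to approximate within some factor greater than $3/2$. We do not know whether the factor $3/2$ remains hard for polynomially bounded demands. Finally, we have not determined $\Pi(\delta)$ for $1/3<\delta<1/2$ or for $1/2<\delta<1$.
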